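# Deconvolving Unknown Feedback Loops for Link Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A link forms only when one node is exposed to another and finds it relevant. Corrections for exposure bias need the exposure, but in a feedback loop it is an unknown and changing function of earlier links. We determine when it can be recovered, up to scale, from time-stamped links alone. For a recommender that acts arbitrarily on a summary of each node's history, exposure is identified exactly when the summary loses information about relevance. For personalized popularity feedback, with relevance that varies arbitrarily across fields, we classify all indistinguishable pairs of models. Finally, we consider one graph with $2n$ nodes and bounded average degree, produced by a popularity-based recommender that may be retrained arbitrarily after every arrival. If the nodes differ in relevance, their exposures and the true recall of a link predictor can be estimated with error $n^{-1/2+o(1)}$. The exponent for exposure is optimal. No smoothness, stationarity or parametric form is assumed.

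## 1. Introduction

Link recommender systems (RSs) are trained on graphs that they helped to create. A paper that is cited becomes more visible, and a visible paper is cited again. Gupta et al. (2021) model the probability of a link as the product $\pi_{ij}y_{ij}$ of a *propensity* and a *link probability*. They argue that an RS should be judged by its *true risk*, the risk under full exposure, and they propose to learn both factors from the observed graph.

Their analysis leaves open whether this is possible. Their generalization bound contains a bias term that depends on the true propensities, and their remedy for feedback loops assumes a consistent estimator. The following classical obstruction shows the difficulty.

**Example 1 (Relevance or Exposure).** Half of the papers in a field have relevance $1/2$, half have relevance $3/2$, and all are equally exposed. Shortly after publication, papers with zero, one and two citations are cited at average rates $1$, $1.25$ and $1.4$. In a second field all papers have relevance $1$, and an RS always exposes a paper with $k$ citations at the corresponding average rate of the first field. Citation histories have the same distribution in both fields. The first field has no exposure bias, while in the second, exposure explains every difference in citation rates.

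Now suppose that relevance varies *and* citations raise exposure. Take two papers with one citation each, one cited early and one late. The first has had more exposure with nothing more to show for it, so it is probably less relevant. Yet an RS that counts citations treats them alike from now on. Any systematic difference between their futures is due to relevance. The loop has thus run an experiment, and we show that this experiment determines the whole model.

We first characterize identification for general history-dependent recommenders. We then allow both exposure and relevance to depend on the field of the linking node, and show that a version of Example 1 is the only ambiguity under popularity feedback (Section 3). Next, we give an estimator with a nearly parametric rate on a single sparse graph, and use it to estimate true risk (Section 4). Finally, we prove a matching lower bound and locate the strength of feedback, $n^{-1/2}$, at which the ambiguity disappears (Section 5).

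## 2. Related Work

Propensity weighting for RSs was developed by Schnabel et al. (2016) and Joachims et al. (2017). Unknown propensities have been learned through parametric exposure models (Liang et al., 2016; Gupta et al., 2021) or nuclear norm constraints (Ma & Chen, 2019). Sinha et al. (2016) deconvolve a feedback loop under a specified model of the recommender. Here the recommender's rule is unknown and may change at every instant.

Example 1 is the problem of true and spurious contagion (Lundberg, 1940; Feller, 1943; Bates & Neyman, 1952), recently revisited by Gelastopoulos et al. (2025). Positive results use additional structure. Elbers & Ridder (1982) use covariates with proportional effects, and Honoré (1993) uses repeated spells. Bonhomme et al. (2025) allow unrestricted feedback into observed covariates, with a parametric outcome model.

Two works are closest to ours. Abbring et al. (2003) study event rates $y\beta^k\psi(t)$, where $k$ counts earlier events, and use the timing of events to test for feedback. Brinch (2007) identifies a hazard model without proportionality by comparing groups whose observed covariates agree now but differed earlier. We borrow both ideas. In our setting there are no such covariates, the feedback has no fixed form, and relevance may be a vector.

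In network science, attachment rules combining fitness and popularity go back to Bianconi & Barabási (2001). Wang et al. (2013) fit a parametric version to citations. Pham et al. (2016) jointly fit node fitnesses and a time-invariant attachment function, and Gao et al. (2017) prove consistency for an attachment function when there are no fitnesses. We know of no published recovery guarantee that allows both unknown relevance and an arbitrarily changing rule.

## 3. Identifying Exposure under Feedback

**Notation.** We follow one target node over the time interval $[0,1]$. The source nodes that link to it belong to $m$ fields. The target has a hidden *relevance* $y\in(0,\infty)^m$ with law $\mu$. Its *history* $H$ lists the times $t_l$ and fields $u_l$ of its links so far. Given $y$, links from field $u$ arrive at rate
$$y_u\,\theta_u(t,H),$$
where $\theta$ is the *exposure*. This is the sparse limit of the product $\pi_{ij}y_{ij}$. Section 4 treats the finite graph directly.

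A *model* is a pair $(\mu,\theta)$ in which $\mu$ has compact support in $(0,\infty)^m$ and $\theta$ is measurable and bounded away from $0$ and $\infty$. A constant can always be moved between $y_u$ and $\theta_u$, so we normalize $\mathbb E y_u=1$. Targets from different fields can be given separate models.

Let $N(t)$ be the number of links by time $t$, and let $\Lambda(t)=\int_0^t\theta$ be the cumulative exposure along the history. The posterior law of $y$ is proportional to
$$\Big(\prod_{l\le N(t)}y_{u_l}\Big)e^{-\langle\Lambda(t),y\rangle}\mu(dy).\tag{1}$$
We write $\mathbb E_{H,t}$ for its expectation. An observer sees links at rate $\lambda_u=\theta_u\,\mathbb E_{H,t}y_u$.

Two models are *equivalent* if they give the history the same law, which means that $\lambda=\tilde\lambda$ almost everywhere. They are *equal* if $\mu=\tilde\mu$ and $\theta=\tilde\theta$ almost everywhere. The proofs for this section are in Appendix A.

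**General Recommenders.** Let $m=1$. Every model is equivalent to the one with constant relevance and exposure $\lambda$, so some restriction is necessary. We restrict only what the RS remembers at a single time.

**Definition 1 (Summary).** A *summary* at time $s\in(0,1)$ is a function $\sigma$ of the history up to $s$. A model *uses* $\sigma$ if its exposure after $s$ depends on the links up to $s$ only through $\sigma$. The summary is *sufficient* for the model if it determines the posterior at time $s$. Both conditions may fail on a null set of histories.

**Theorem 3.1 (Identification).** *Let $m=1$. Suppose that $(\mu,\theta)$ uses $\sigma$ and that $\mu$ is not a point mass. No other model that uses $\sigma$ is equivalent to $(\mu,\theta)$ if and only if $\sigma$ is not sufficient.*

*If $\mu$ has at least three support points, then $\sigma$ is sufficient if and only if it determines both $N(s)$ and $\Lambda(s)$.*

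One loss of information therefore identifies the exposure at all times, including those before $s$. In particular, this happens when the RS loses track of how much exposure it has given.

The summary need not be known. Call a model *forgetful at $s$* if it uses a summary consisting of the links in $(s_0,s]$, for some $s_0>0$, together with a finite-valued function of the history. This includes sliding windows, retraining on the latest round, and finite-state rules.

**Corollary 3.1 (Unknown Memory).** *Let $m=1$. Two equivalent models that are forgetful at $s$ are equal, even if their summaries differ.*

**Personalized Recommenders.** Now let $m$ be arbitrary. In a *popularity model*, a target with $k$ links in total is exposed to field $u$ at an arbitrary rate $\theta_{u,k}(t)$. Write $\theta_k(t)$ for the vector of these rates. The coordinates of $y$ may be dependent, and links from one field change the exposure to all others. The fields thus cannot be analyzed separately.

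**Definition 2 (Twin).** A popularity model is *neutral* if there are a function $\bar\theta$ and a nonconstant random variable $\zeta>0$, with mean one and independent of $y/\zeta$, such that for all $k$ and almost all $t$,
$$\langle\theta_k(t),y\rangle=\bar\theta(t)\,\zeta\quad\text{almost surely}.$$
Its *twin* has relevance $y/\zeta$ and exposure $\theta_k(t)\,\mathbb E[\zeta\mid N(t)=k]$.

**Theorem 3.2 (Classification).** *Two unequal popularity models are equivalent if and only if one is neutral and the other is its twin.*

A twin is never neutral, so any law of histories has at most two explanations by popularity models. The link times of a neutral model form a mixed Poisson process. Hence the explanation is unique whenever the link times show any evidence of feedback.

## 4. Learning Exposure and True Risk

We now observe one graph with $n$ targets and $n$ sources. Source $i$ arrives at time $i/n$. Its attributes $\xi_i$ are drawn from a fixed distribution, independently of the past. Its link probabilities are $y_{ij}=Y(\xi_i,j)$ for an arbitrary unknown function $Y$. Put
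$$\bar y=\frac1n\sum_j\mathbb E\,Y(\xi,j),\qquad y_j=\frac{\mathbb E\,Y(\xi,j)}{\bar y},$$
and let $\mu$ be the empirical distribution of the $y_j$.

Before $\xi_i$ is drawn, the RS chooses a constant value of $\theta_k(t)$ on $((i-1)/n,i/n]$ for every $k$. It may use the entire earlier graph and any outside randomness. A target $j$ with $k$ links so far has propensity
$$\pi_{ij}=\frac{\theta_k(i/n)}{n\bar y}.$$
The links $o_{ij}\sim\mathrm{Ber}(\pi_{ij}y_{ij})$ are then drawn independently over $j$. We call a choice of $Y$, of the attribute distribution and of the RS an *instance*.

**Assumption 1.** For a known constant $B\ge3$, all $y_j$ and $\theta_k(t)$ lie in $[1/B,B]$, and $\sum_jY(\xi,j)\le Bn\bar y$ for every $\xi$.

We impose this assumption from now on. It makes all expected degrees bounded. Let $N_j(t)$ be the link count of target $j$. Its cumulative exposure is
$$\Lambda_j(t)=\int_0^t\theta_{N_j(s)}(s)\,ds,\qquad\text{so that}\qquad\Lambda_j(i/n)=\bar y\sum_{l\le i}\pi_{lj}.$$
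We measure the error of an estimate by
$$\mathrm{Err}(\widehat\Lambda)=\frac1n\sum_j\big(1+N_j(1)\big)\sup_t|\widehat\Lambda_j(t)-\Lambda_j(t)|.$$

**Estimator.** Let $T_k$ be the time of a target's $k$th link, with $T_k=\infty$ if there is none. For two laws of histories, let $d(P,P')$ be the supremum of $|P(A)-P'(A)|$ over intersections $A$ of at most three events $\{T_k\le t\}$, $t\le1$.

Let $\mathcal M_B$ be the class of popularity models with $m=1$ whose relevance and exposure lie in $[1/B,B]$. Let $\widehat P$ be the empirical law of the $n$ histories. A model in $\mathcal M_B$ *fits* if its law is within $\epsilon_n=n^{-1/2}\log n$ of $\widehat P$.

We choose a fitting model $(\widehat\mu,\widehat\theta)$ whose relevance variance is at least half the supremum over fitting models. If none fits, we choose any model. We obtain $\widehat\Lambda_j$ by replacing $\theta$ with $\widehat\theta$.

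The analysis has two parts, proved in Appendices C and B respectively. The first removes the adaptivity of the RS.

**Lemma 4.1.** *For $n\ge n_0(B)$, with probability at least $1-n^{-2}$, the model formed by $\mu$ and the realized function $\theta$ fits.*

The second is a quantitative form of identification. Write $M_p(z)=\int y^pe^{-zy}\mu(dy)$.

**Theorem 4.1 (Stability).** *Let two models in $\mathcal M_B$ have relevance variance at least $v>0$ and laws within distance $\epsilon\le1/2$. For every $\eta\in(0,1)$,*
$$\sup_{z\in\mathbb C,\ |z|\le B+1}|M_0(z)-\tilde M_0(z)|\le C(B,v,\eta)\,\epsilon^{1-\eta}.$$

**Theorem 4.2 (Recovery of Exposure).** *Fix $v,\eta>0$, and let $n\ge n_0(B,v,\eta)$. On every instance with $\mathrm{Var}(\mu)\ge v$, with probability at least $1-1/n$,*
$$\mathrm{Err}(\widehat\Lambda)\le n^{-1/2+\eta}.$$

The estimator uses neither $v$ nor any node attributes. The bound is uniform over the strength and sign of the feedback. It holds even though the RS chooses new parameters for every source, and each source contributes only $O(1)$ links on average.

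**True Risk.** For a function $f(\xi,j)\in[-1,1]$, define
$$Q(f)=\frac1{n\bar y}\sum_j\mathbb E\,[Y(\xi,j)f(\xi,j)].$$
If $f$ indicates the pairs that a predictor recommends, then $Q(f)$ is its recall under full exposure. For a loss $\delta\in[0,1]$, the true risk of a predictor $\widehat y$, averaged over source attributes, is
$$\frac1n\sum_j\mathbb E\,\delta(0,\widehat y(\xi,j))+\bar y\,Q\big(\delta(1,\widehat y)-\delta(0,\widehat y)\big).$$
The first term involves no links, and $\bar y$ is the single scale that links cannot reveal. We estimate $Q$ by
$$\widehat Q(f)=\frac1n\sum_{i,j}o_{ij}\,\varphi\big(\widehat\Lambda_j(i/n)\big)f(\xi_i,j),\qquad\varphi(x)=2B(1-Bx)_+ .$$
This weighting judges every target on its first $1/B$ units of exposure. It requires no estimate of an individual propensity $\pi_{ij}$.

**Corollary 4.1.** *Under the conditions of Theorem 4.2, for every $f$ fixed in advance, $|\widehat Q(f)-Q(f)|\le n^{-1/2+\eta}$ with probability at least $1-2/n$.*

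## 5. Weak Feedback Loops

In this section $0<v\le1/5$ is fixed and $n$ is sufficiently large. The proofs are in Appendix D. We first show that the exponent in Theorem 4.2 is optimal.

**Theorem 5.1 (Lower Bound).** *There is $c>0$ such that every estimator has $\mathrm{Err}\ge cn^{-1/2}$ with probability at least $1/3$ on some instance with $\mathrm{Var}(\mu)\ge v$. This holds even if the estimator is given every $y_j$.*

Theorem 4.2 excludes the twin by assuming that relevance varies. Very weak feedback lets the data exclude it instead. Let $\mathcal C(\gamma)$ be the class of instances in which $\theta_1(t)-\theta_0(t)\ge\gamma$ for all $t$, and $\mathrm{Var}(\mu)$ is either zero or at least $v$.

**Theorem 5.2 (Feedback Threshold).**

1. *Fix $\alpha,\eta>0$. One estimator achieves $\mathrm{Err}\le n^{-1/2+\eta}$ with probability at least $1-1/n$ throughout $\mathcal C(n^{-1/2+\alpha})$. When $\mathrm{Var}(\mu)\ge v$, all fitting models achieve this bound simultaneously.*
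2. *There is $c>0$ such that every estimator has $\mathrm{Err}\ge1/50$ with probability at least $1/3$ on some instance in $\mathcal C(cn^{-1/2})$.*

Thus the best possible error falls from a constant to nearly $n^{-1/2}$ as the feedback strength passes $n^{-1/2}$.

## 6. Conclusion

A feedback loop distorts the observed graph, but it also leaves the information needed to undo the distortion. We characterized when this information identifies exposure, and showed that one sparse graph suffices for nearly parametric accuracy under arbitrary retraining.

The results have limits. Relevance is taken to be constant in time, and a permanent factor in exposure, such as a fixed propensity between two fields, cannot be distinguished from relevance without outside information. Our rates cover popularity feedback that is common to all sources. For the other models of Section 3 we prove identification only. We also make no claim that the estimator is efficiently computable. Rates for personalized feedback and efficient algorithms are natural next questions.

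## References

- Abbring, J., Chiappori, P.-A., and Pinquet, J. Moral hazard and dynamic insurance data. *J. Eur. Econ. Assoc.*, 2003.
- Bates, G. and Neyman, J. Contributions to the theory of accident proneness II: True or false contagion. *Univ. Calif. Publ. Statist.*, 1952.
- Bianconi, G. and Barabási, A.-L. Competition and multiscaling in evolving networks. *Europhys. Lett.*, 2001.
- Bonhomme, S., Dano, K., and Graham, B. Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569, 2025.
- Brinch, C. Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory*, 2007.
- Elbers, C. and Ridder, G. True and spurious duration dependence. *Rev. Econ. Stud.*, 1982.
- Feller, W. On a general class of "contagious" distributions. *Ann. Math. Statist.*, 1943.
- Gao, F., van der Vaart, A., Castro, R., and van der Hofstad, R. Consistent estimation in general sublinear preferential attachment trees. arXiv:1706.07607, 2017.
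- Gelastopoulos, A., Sage, L., and van de Rijt, A. Reinforcement generates systematic differences without heterogeneity. *PNAS*, 2025.
- Gupta, S., Wang, H., Lipton, Z., and Wang, Y. Correcting exposure bias for link recommendation. *ICML*, 2021.
- Honoré, B. Identification results for duration models with multiple spells. *Rev. Econ. Stud.*, 1993.
- Joachims, T., Swaminathan, A., and Schnabel, T. Unbiased learning-to-rank with biased feedback. *WSDM*, 2017.
- Kurtz, T. Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.*, 1970.
- Liang, D., Charlin, L., McInerney, J., and Blei, D. Modeling user exposure in recommendation. *WWW*, 2016.
- Lundberg, O. *On Random Processes and Their Application to Sickness and Accident Statistics*. 1940.
- Ma, W. and Chen, G. Missing not at random in matrix completion. *NeurIPS*, 2019.
- Pham, T., Sheridan, P., and Shimodaira, H. Joint estimation of preferential attachment and node fitness in growing complex networks. *Sci. Rep.*, 2016.
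- Schnabel, T., Swaminathan, A., Singh, A., Chandak, N., and Joachims, T. Recommendations as treatments. *ICML*, 2016.
- Sinha, A., Gleich, D., and Ramani, K. Deconvolving feedback loops in recommender systems. *NeurIPS*, 2016.
- Wang, D., Song, C., and Barabási, A.-L. Quantifying long-term scientific impact. *Science*, 2013.

## A. Identification

Tildes mark the second of two equivalent models. Call a history up to time $s$ *good* if $\lambda=\tilde\lambda$ at almost every time along it and along almost every continuation of it. By Fubini's theorem, almost every history is good.

**Lemma A.1.** *Suppose that, after some good history, the posterior law of $y$ in the first model equals that of $cy$ in the second, for a scalar $c>0$. Then the models are equal.*

*Proof.* Multiply the second model's relevance by $c$ and divide its exposure by $c$, temporarily dropping its normalization. By (1),
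$$\tilde\mu(dy)\propto e^{-\langle a,y\rangle}\mu(dy),\qquad a=\Lambda(s)-\tilde\Lambda(s).$$
Let $h_u(t,x)$ be the mean of $y_u$ under (1) with $x$ in place of $\Lambda(t)$. Along the given history, both $\Lambda$ and $\tilde\Lambda+a$ solve
$$x_u'(t)=\lambda_u(t)/h_u(t,x(t)),\qquad u\le m.$$
The right side is locally Lipschitz in $x$, uniformly in $t$. The solutions agree at $s$, so they agree at $0$. Thus $a=0$ and $\mu=\tilde\mu$, and the normalization forces $c=1$. Solving the same equation forward along almost every history gives $\Lambda=\tilde\Lambda$, and so $\theta=\tilde\theta$. ∎

**Proof of Theorem 3.1.** If $\sigma$ is sufficient, then $\lambda$ after time $s$ depends on the earlier links only through $\sigma$. The model with constant relevance and exposure $\lambda$ is then a different equivalent model that uses $\sigma$.

Suppose that $\sigma$ is not sufficient, and take any equivalent model that uses it. Outside all exceptional null sets, there are good histories $H_1,H_2$ with the same summary and different posteriors in the first model. Let $G_b$ and $\tilde G_b$ be the Laplace transforms of the two models' posteriors after $H_b$.

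Let $x(t)$ and $\tilde x(t)$ be the exposures accumulated on $(s,t]$ if no further link arrives. They do not depend on $b$. Equating the probabilities of no further link gives $G_b(x(t))=\tilde G_b(\tilde x(t))$. Hence $\tilde x=\Phi(x)$ and
$$G_b=\tilde G_b\circ\Phi\qquad(b=1,2)$$
on an interval, for a single real analytic $\Phi$ with $\Phi(0)=0$ and $\Phi'>0$. Put $r_b=-G_b''/G_b'$ and $\tilde r_b=-(\tilde G_b''/\tilde G_b')\circ\Phi$. The chain rule gives
$$\Phi'\,\frac{\tilde r_b}{r_b}=1+\frac{\Phi''}{\Phi'\,r_b}.\tag{2}$$

Now append one link at time $t>s$. For almost all $t$ and $t'>t$, the ratio of the two models' posterior means at $t'$ is the inverse ratio of their exposures. It is therefore independent of $b$. As $t'\downarrow t$, these means tend to $r_b(x(t))$ and $\tilde r_b(x(t))$. So $\tilde r_1/r_1=\tilde r_2/r_2$, and (2) gives
$$\Phi''\,(r_1-r_2)=0.$$
If $r_1\equiv r_2$, then $G_1'\propto G_2'$. Since $G_b(0)=1$ and $G_b(\infty)=0$, the posteriors would be equal. By analyticity, $\Phi''\equiv0$. Thus $G_1(x)=\tilde G_1(cx)$, and Lemma A.1 applies.

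Finally, two posteriors agree exactly when $(k-k')\log y-(\Lambda-\Lambda')y$ is constant on the support of $\mu$. If $k\ne k'$, this function is strictly convex or strictly concave, so it cannot be constant on three points. If $k=k'$, constancy forces $\Lambda=\Lambda'$. ∎

**Proof of Corollary 3.1.** If both relevances are constant, then $\theta=\lambda=\tilde\theta$. Otherwise assume that $\mu$ is not a point mass. Both models use the pair of their summaries. Let $s_0$ be the smaller cutoff. On histories with no links in $(s_0,s]$, this pair takes finitely many values.

Such histories have any given link count with positive probability. Since $\Lambda$ is bounded, their posterior means approach $\max\operatorname{supp}\mu$ as the count grows, without reaching it. The pair is therefore not sufficient, and Theorem 3.1 applies. ∎

**Proof of Theorem 3.2.** In a neutral model, (1) factors into a law for $\zeta$ that depends only on $(k,t)$ and a law for $y/\zeta$. The latter is the posterior of the twin, whose total link rate does not depend on its relevance. The two models therefore have the same $\lambda$.

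Conversely, take two unequal equivalent models.

*Step 1: One field.* Suppose $m=1$. At least one model has nonconstant relevance. By Theorem 3.1, $N(s)$ is sufficient for any such model, for every $s$. Thus
$$\Lambda(s)=\int_0^s\theta_k+\sum_{l=1}^k\int_0^{t_l}(\theta_{l-1}-\theta_l)$$
does not depend on $t_1,\dots,t_k$. It follows that $\theta_k$ does not depend on $k$. By Corollary 3.1, this cannot hold for both models. The other model therefore has constant relevance and exposure $\lambda$, and is the twin.

*Step 2: The exposure ratio is the same for all fields.* Let $m$ be arbitrary. Formula (1) extends continuously to histories with tied link times. For histories with $k$ links, the ratio $\tilde{\mathbb E}_{H,t}y_u/\mathbb E_{H,t}y_u$ is Lipschitz in all times, and it equals $\theta_{u,k}(t)/\tilde\theta_{u,k}(t)$ almost everywhere. It is therefore a Lipschitz function $\rho_{u,k}(t)$ that does not depend on $H$.

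Append links from fields $u_1,\dots,u_p$ at time $t$ and multiply the successive ratios. For $f=y_{u_1}\cdots y_{u_p}$ this gives
$$\tilde{\mathbb E}_{H,t}f=\Big(\prod_{i=1}^p\rho_{u_i,k+i-1}(t)\Big)\mathbb E_{H,t}f.\tag{3}$$
Symmetry at $p=2$ shows that $\rho_{u,k+1}/\rho_{u,k}$ does not depend on $u$. So $\rho_{u,k}=c_u(t)\rho_k(t)$, with $c_1=1$.

Put $\zeta_{k,t}=\langle\theta_k(t),y\rangle$. With $H$ fixed, the right derivative of $\log\mathbb E_{H,t}f$ is
$$\mathbb E_{H,t}\zeta_{k,t}-\frac{\mathbb E_{H,t}[f\zeta_{k,t}]}{\mathbb E_{H,t}f}.$$
By (3), in the second model the first term is unchanged and the second is multiplied by $\rho_{k+p}/\rho_k$. Differentiating the logarithm of (3) thus gives
$$\sum_{i=1}^p(\log c_{u_i})'+\sum_{i=0}^{p-1}(\log\rho_{k+i})'=\Big(1-\frac{\rho_{k+p}}{\rho_k}\Big)\frac{\mathbb E_{H,t}[f\zeta_{k,t}]}{\mathbb E_{H,t}f}.\tag{4}$$
This holds for all $H$ and $f$ outside a single null set of times.

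Take $f=y_u$, and let $H$ be one link from field $w$ at time $t$. The right side of (4) is symmetric in $u$ and $w$, so $(\log c_u)'=(\log c_w)'$. The normalization gives $c_u(0)=1$. Hence $c_u\equiv1$ for all $u$.

*Step 3: For almost every $t$, the numbers $\rho_k(t)$ are distinct.* Suppose that $\rho_{k+p}=\rho_k$ on a set $J$ of positive measure, with $p\ge1$. By (4), $\sum_{i<p}(\log\rho_{k+i})'=0$ almost everywhere on $J$. Also $\rho_{k+p}'=\rho_k'$ almost everywhere on $J$, so the same sum vanishes with $k+1$ in place of $k$. By (4) again, $\rho_{k+p+1}=\rho_{k+1}$ almost everywhere on $J$.

By induction, $(\rho_l(t))_{l\ge k}$ is periodic for some $t\in(0,1)$. This sequence also converges. Indeed, apply (3) to powers of $y_1$, and recall that the ratio of consecutive moments of a bounded positive variable tends to its essential supremum. The sequence is thus constant. By (3), the two posteriors after any history with $k$ links agree up to scale. Lemma A.1 then makes the models equal, a contradiction.

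*Step 4: Reduction to one field.* Fix a time $t$ as in Step 3 and a history with $k$ links. Abbreviate $Z=\zeta_{k,t}$. By (4) and linearity, there are numbers $a_p$ such that $\mathbb E_{H,t}[fZ]=a_p\mathbb E_{H,t}f$ for every homogeneous polynomial $f$ of degree $p\ge1$.

For a monomial $g$, apply this to $g(y/Z)Z^p$ and to $Z^p$. We find that
$$\mathbb E_{H,t}[g(y/Z)Z^p]\,\big/\,\mathbb E_{H,t}[Z^p]$$
is constant for $p\ge\deg g$. By the Weierstrass theorem, $\mathbb E_{H,t}[g(y/Z)\mid Z]$ is constant. So under the posterior, $Z$ is independent of the direction $e=y/\|y\|_1$.

Let $R(e)$ be the conditional essential supremum of $\|y\|_1$ given $e$. It is the same under every posterior, since each has a positive density with respect to $\mu$. Independence makes $R(e)\langle\theta_k(t),e\rangle$ almost surely constant. Hence every $\zeta_{k,t}$ is a multiple of one variable $\zeta\propto\|y\|_1/R(e)$. Normalizing $\mathbb E\zeta=1$, we obtain
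$$\zeta_{k,t}=\bar\theta_k(t)\,\zeta,\qquad\bar\theta_k=\sum_u\theta_{u,k}.$$

The link times therefore follow a one-field model with relevance $\zeta$ and exposure $\bar\theta_k$. The same argument for the second model gives a one-field model with exposure $\bar\theta_k/\rho_k$. These two are equivalent, and they are unequal by Step 3. By Step 1, after possibly exchanging the models, $\zeta$ is nonconstant, $\bar\theta_k$ does not depend on $k$, and
$$1/\rho_k(t)=\mathbb E[\zeta\mid N(t)=k].$$

The posterior after the empty history is $\mu$ reweighted by a function of $\zeta$. So $\zeta$ and $y/\zeta$ are independent under $\mu$ as well, and the first model is neutral. The second has the exposure of its twin. Finally, (3) at $t=0$ gives $\tilde{\mathbb E}f=\mathbb Ef/\mathbb E\zeta^p=\mathbb Ef(y/\zeta)$, so it also has the relevance law of the twin. ∎

## B. Stability

Fix two models in $\mathcal M_B$ whose laws are within $\epsilon\le1/2$. Put
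$$\omega=\epsilon+\sup_{|z|\le B+1}|M_0(z)-\tilde M_0(z)|.$$
Constants $c,C>0$ depend only on $B$ and $v$. We write $a\preceq b$ if $|a|\le C_\eta b^{1-\eta}$ for every $\eta\in(0,1)$. This relation is transitive. A function is *tame* on an interval if each of its derivatives is bounded there by a constant depending only on $B$ and the order.

We will prove the self-bounding inequality $\omega\preceq\sqrt{\epsilon\omega}$. We begin with two standard facts.

**Lemma B.1.** *Let $|f|\le b\le C$ on an interval $I\subset[-C,C]$ of length at least $c$.*

*(a) If $f$ is tame, then $f^{(p)}\preceq b$ on $I$ for each fixed $p$.*

*(b) If $f$ is entire and $|f(z)|\le Ce^{C|z|}$, then $f\preceq b$ on each fixed disc.*

*Proof.* Part (a) follows from the Landau–Kolmogorov inequality $\|f^{(p)}\|\le C_q(\|f\|+\|f\|^{1-p/q}\|f^{(q)}\|^{p/q})$ with $q$ large.

For (b), enlarge the disc to contain $I$. The Taylor polynomial of degree $q$ approximates $f$ there within $(C/q)^q$. By Bernstein's growth inequality, its maximum on the disc is at most $C_1^q$ times its maximum on $I$. So $|f|\le C_1^q(b+2(C/q)^q)$ on the disc. For small $b$, take $q=\lceil\eta\log(1/b)/\log C_1\rceil$. ∎

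The next lemma passes from relevance to exposure. Let $F_k(t)=\mathbb P(T_k\le t)$, with $T_0=0$.

**Lemma B.2.** *For $k\le K$ and $0\le s\le t\le1$,*
$$F_k(s)\,\Big|\int_s^t(\tilde\theta_k-\theta_k)\Big|\le C^{K+1}\big(\omega+\epsilon\log(1/\epsilon)\big).$$

*Proof.* Let $q_k(t)=\mathbb E[y\,\mathbb 1\{N(t)=k\}]$ and $q_{-1}=0$. Since all link rates lie in $[B^{-2},B^2]$,
$$F_{k+1}'=q_k\theta_k,\qquad q_k\ge cF_k,\qquad q_k'\ge-B^2q_k,\qquad e^{-B^2}\frac{(t/B^2)^k}{k!}\le F_k(t)\le\frac{B^{2k}}{k!}.\tag{5}$$
Put $W_k(t)=\int_0^tq_k(\tilde\theta_k-\theta_k)$ and $A_k=\tilde F_{k+1}-F_{k+1}$. Then $|A_k|\le\epsilon$, $|A_k'|\le C$, and
$$dW_k=dA_k-(\tilde q_k-q_k)\tilde\theta_k\,dt.\tag{6}$$

Let $P^y_{lk}(s,t)$ be the transition probabilities of the count given $y$. Differentiate $\sum_lP^y_{0l}(0,s)\tilde P^y_{lk}(s,t)$ in $s$ using the Kolmogorov equations, and integrate over $[0,t]$. This gives
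$$\tilde q_k(t)-q_k(t)=\int y\,\tilde P^y_{0k}(0,t)\,(\tilde\mu-\mu)(dy)+\sum_{l\le k}\int_0^t\phi_l\,dW_l,\tag{7}$$
where
$$\phi_l(s)=\frac1{q_l(s)}\int y^2P^y_{0l}(0,s)\big[\tilde P^y_{l+1,k}-\tilde P^y_{lk}\big](s,t)\,\mu(dy).$$

The first term of (7) is an integral over $k$ ordered link times. Its integrand is a product of $k$ exposures and a value of $\tilde M_{k+1}-M_{k+1}$ on $[0,B]$. By Cauchy's estimate that value is at most $(k+1)!\,\omega$ in modulus. The term is therefore at most $(k+1)B^k\omega$.

Next, $\tilde P^y_{lk}\le B^{2(k-l)}/(k-l)!$. Together with the Kolmogorov equations, this gives a summable sequence $(b_r)$, depending only on $B$, such that
$$|\phi_l|\le b_{k-l},\qquad|\phi_l'|\le b_{k-l}\,(1+q_{l-1}/q_l).$$
By (5),
$$\int_\epsilon^1\frac{q_{l-1}}{q_l}\le C\log\frac{F_l(1)}{F_l(\epsilon)}\le C(K+1)\log(1/\epsilon).$$
Bound $\int\phi_l\,dA_l$ directly on $[0,\epsilon]$, and integrate by parts on the rest. The result is at most $Cb_{k-l}(K+1)\epsilon\log(1/\epsilon)$.

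Let $h=\max_{k\le K}|\tilde q_k-q_k|$ and $w=C^{K+1}(\omega+\epsilon\log(1/\epsilon))$. Equations (6) and (7) now give $h(t)\le w+C\int_0^th$. By Gronwall's inequality $h\le Cw$, and so $|W_k|\le Cw$.

Finally, $\int_s^t(\tilde\theta_k-\theta_k)=\int_s^tdW_k/q_k$. The function $e^{B^2t}q_k(t)$ is nondecreasing, so $1/q_k$ has supremum and total variation at most $C/q_k(s)$ on $[s,1]$. Integrate by parts and use $q_k\ge cF_k$. ∎

**Exposure Clocks.** Let $\tau=1/(8B^2)$. For $k=0,1,2$, define
$$x_k(t)=\int_\tau^t\theta_k,\qquad G_k(x)=\mathbb E[e^{-xy}\mid N(\tau)=k],\qquad\Phi_k=\tilde G_k^{-1}\circ G_k.$$
Each $\Phi_k$ is defined on $\mathbb R$, is tame on bounded intervals, and satisfies $\Phi_k(0)=0$ and $\Phi_k'\ge B^{-2}$. For $t\ge\tau$ we have $G_k(x_k(t))=\mathbb P(N(t)=k\mid N(\tau)=k)$, and the conditioning event has probability at least $c$. Hence
$$\tilde x_k=\Phi_k(x_k)+O(\epsilon),\qquad\int_If\,d\tilde x_k=\int_If\,\Phi_k'(x_k)\,dx_k+O(\epsilon).\tag{8}$$
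The second relation follows from the first by integration by parts. It holds for intervals $I\subset[\tau,1]$ and functions $f$ with supremum and Lipschitz constant at most $C$.

Put $L_p(x)=M_p(x+\int_0^\tau\theta_0)$ and $D=x_0-x_1$. For an interval $I\subset[\tau,2\tau]$, let
$$S_I(z)=\int_IL_1(D(s)+z)\,dx_0(s).$$
Then $S_I(x_1(t))=\mathbb P(T_1\in I,\,T_2>t)$ for $t\ge2\tau$, so
$$S_I(z)=\tilde S_I(\Phi_1(z))+O(\epsilon)\qquad\text{for }z\in Z:=x_1([1/2,1]).\tag{9}$$
Let $Z_0=x_1([1/2,3/4])$ and $\omega_1=\sup_{Z_0}|\Phi_1''|$.

**Lemma B.3 (Two Cohorts).** *Suppose $\mathrm{Var}(\mu)\ge v$. Let $I,I'\subset[\tau,2\tau]$ be intervals of length $\ell$ such that $D(I)$ and $D(I')$ are at distance at least $g$. Then $g\,\omega_1\preceq\epsilon/\ell$.*

*Proof.* We may assume $\epsilon\le\ell$. Write $a\approx b$ for $a-b\preceq\epsilon/\ell$. The functions $S_I/\ell$ and $\tilde S_I/\ell$ are tame on bounded intervals, with first and second derivatives bounded away from zero. Put $r_I=-S_I''/S_I'$ and $\tilde r_I=-(\tilde S_I''/\tilde S_I')\circ\Phi_1$. By (9) and Lemma B.1(a), on $Z$,
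$$\frac{S_I'}{\Phi_1'\,\tilde S_I'(\Phi_1)}\approx1,\qquad\Phi_1'\,\frac{\tilde r_I}{r_I}\approx1+\frac{\Phi_1''}{\Phi_1'\,r_I}.\tag{10}$$

We now use the third link. For $t\in[1/2,3/4]$, let
$$U(t,z)=-\int_{1/2}^tS_I'\big(x_1(s)-x_2(s)+z\big)\,dx_1(s).$$
For $t'\ge t$ we have $U(t,x_2(t'))=\mathbb P(T_1\in I,\ 1/2<T_2\le t,\ T_3>t')$. So the function
$$V(t,z)=\big[U(t,z)-\tilde U(t,\Phi_2(z))\big]/\ell,$$
which is tame in $z$, is $O(\epsilon/\ell)$ on $x_2([t,1])$. By Lemma B.1(a), $V_z\approx0$ and $V_{zz}\approx0$ at $z=x_2(t)$. Moreover,
$$V_z(t,x_2(t))=\int_{1/2}^t\big[V_{tz}+\theta_2V_{zz}\big](s,x_2(s))\,ds.$$
Thus the integral of $V_{tz}$ is $\approx0$. Writing it out and applying (8) gives, uniformly in $t$,
$$\frac1\ell\int_{1/2}^t\Big[S_I''(x_1)-\Phi_2'(x_2)\,\Phi_1'(x_1)\,\tilde S_I''(\Phi_1(x_1))\Big]dx_1\approx0.$$
By integration by parts, we may multiply the integrand by the bounded Lipschitz function $\ell/[\Phi_1'(x_1)\tilde S_I''(\Phi_1(x_1))]$. With the first relation in (10), this yields
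$$\int_{1/2}^t\Big[\frac{r_I}{\tilde r_I}(x_1)-\Phi_2'(x_2)\Big]dx_1\approx0.$$

Subtract the same relation for $I'$. The term in $x_2$ cancels, and what remains is a tame function of $x_1(t)$. Lemma B.1(a) gives $r_I/\tilde r_I\approx r_{I'}/\tilde r_{I'}$ on $Z_0$. The second relation in (10) then gives $\Phi_1''(r_I-r_{I'})\approx0$.

Finally, $r_I(z)$ is a weighted average of $(L_3/L_2)(D(s)+z)$ over $s\in I$. The derivative of $L_3/L_2$ is minus the variance of a law whose density with respect to $\mu$ lies in $[c,C]$. It is therefore at most $-cv$, and $|r_I-r_{I'}|\ge cg$. ∎

**Proof of Theorem 4.1.** Put $\epsilon_*=\sqrt{\epsilon\omega}$, so that $\epsilon\le\epsilon_*\le\omega\le C$. Lemma B.2 with $K=2$, together with (8) and Lemma B.1, gives
$$\Phi_k(x)-x\preceq\omega,\qquad\Phi_k'-1\preceq\omega,\qquad\Phi_k''\preceq\omega,\qquad\tilde L_2-L_2\preceq\omega.\tag{11}$$
The first three hold on $x_k([\tau,1])$ and the last on any bounded interval.

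*Step 1: Either the feedback is weak or $\Phi_1$ is nearly affine.* Let $\Delta=\max_{[\tau,2\tau]}|D|\le B\tau$. We claim that
$$\Delta\,\Phi_1''\preceq\epsilon_*\quad\text{on every fixed bounded interval}.\tag{12}$$
Assume $\Delta>0$. The function $D$ is $B$-Lipschitz and $D(\tau)=0$. Apply Lemma B.3 to intervals of length $\Delta/(4B)$ containing $\tau$ and a maximizer of $|D|$, with $g=\Delta/2$. This gives $\Delta^2\omega_1\preceq\epsilon$. Since $\omega_1\preceq\omega$ by (11), we get $\Delta\omega_1\preceq\epsilon_*$.

Let $A$ be a tangent line of $\Phi_1$ at a point of $Z_0$. The entire function $G_1-\tilde G_1\circ A$ is $O(\omega_1)$ on $Z_0$. By Lemma B.1(b), it is $\preceq\omega_1$ on every bounded interval. The same then holds for $\Phi_1-A$ and, by Lemma B.1(a), for $\Phi_1''$. Since $\Delta\le1$, this proves (12).

*Step 2: A pointwise form of (9).* For $s\in[\tau,2\tau]$ and $z\in Z$, put
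$$\Gamma(s,z)=L_1(D(s)+z)-\Phi_0'(x_0(s))\,\tilde L_1\big(\Phi_0(x_0(s))-\Phi_1(x_1(s))+\Phi_1(z)\big).$$
By (8) and (9), $\int_I\Gamma\,dx_0=O(\epsilon)$ for every interval $I\subset[\tau,2\tau]$. By (11), $\partial_s\Gamma\preceq\omega$ almost everywhere. Averaging over an interval of length $\tau\sqrt{\epsilon/\omega}$ containing $s$ gives
$$|\Gamma(s,z)|\le C\epsilon_*+C_\eta\epsilon_*\omega^{-\eta}.$$
Since $\omega\ge\epsilon_*$, we conclude that $\Gamma\preceq\epsilon_*$.

*Step 3: $\Phi_0$ is nearly linear.* The interval $Z$ has length at least $1/(2B)\ge4\Delta$. For $w$ in its middle half, we may therefore take $z=w-D(s)$. Write $a=x_0(s)$, so that $x_1(s)=a-D(s)$. By (12),
$$\Phi_1(w-D)-\Phi_1(a-D)-\big[\Phi_1(w)-\Phi_1(a)\big]\preceq\epsilon_*.$$
With $\psi=\Phi_0-\Phi_1$, Step 2 becomes
$$L_1(w)-\Phi_0'(a)\,\tilde L_1\big(\psi(a)+\Phi_1(w)\big)\preceq\epsilon_*\qquad\text{for all }a\in x_0([\tau,2\tau]).$$
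Compare with $a=0$ and take logarithms:
$$\log\frac{\Phi_0'(a)}{\Phi_0'(0)}+\log\frac{\tilde L_1(\psi(a)+\Phi_1(w))}{\tilde L_1(\Phi_1(w))}\preceq\epsilon_*.\tag{13}$$
By Lemma B.1(a), the derivative of the left side in $w$ is also $\preceq\epsilon_*$. But $\mathrm{Var}(\tilde\mu)\ge v$ implies $(\log\tilde L_1)''\ge c$, so this derivative has modulus at least $c|\psi(a)|$. Thus $\psi(a)\preceq\epsilon_*$. Now (13) gives $\Phi_0(a)-\beta a\preceq\epsilon_*$, where $\beta=\Phi_0'(0)$.

*Step 4: Conclusion.* We have $G_0=L_0/L_0(0)$ and $|L_0(0)-\tilde L_0(0)|\le\epsilon$. By Step 3, there is a bounded real number $\kappa$ such that
$$M_0(z)-\tilde M_0(\beta z+\kappa)\preceq\epsilon_*$$
on an interval of length at least $c$. By Lemma B.1(b), this holds on every fixed disc.

Evaluating at $0$ gives $\kappa\preceq\epsilon_*$. Both relevance laws have mean one, so differentiating at $0$ gives $\beta-1\preceq\epsilon_*$. Therefore $\omega\le C_\eta(\epsilon\omega)^{(1-\eta)/2}$ for every $\eta$. Rearranging gives $\omega\le C_\eta'\epsilon^{(1-\eta)/(1+\eta)}$, which proves the theorem. ∎

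## C. Learning from the Graph

Here "the past" before source $i$ includes the RS's choice for that source. Let $d_i=\sum_jo_{ij}$. Given the past and $\xi_i$, it is a sum of independent Bernoulli variables with total mean at most $B^2$. So $\mathbb E[e^{d_i}\mid\text{past}]\le e^{2B^2}$. For adapted variables with $|Z_i|\le Cd_i/n$, the martingale Bernstein inequality gives
$$\mathbb P\Big(\max_{r\le n}\Big|\sum_{i\le r}\big(Z_i-\mathbb E[Z_i\mid\text{past}]\big)\Big|>x\Big)\le2e^{-cnx^2},\qquad0<x\le1.\tag{14}$$
Write $T_{jk}$ for the time of the $k$th link of target $j$.

**Proof of Lemma 4.1.** We use a fluid limit argument in the style of Kurtz (1970). Each event in the definition of $d$ has the form $A=\{T_l\le s_l\text{ for all }l\le k\}$, with at most three $s_l$ different from $1$.

Rounding the $s_l$ down to multiples of $1/n$ leaves $\widehat P(A)$ unchanged and changes its model probability by $O(1/n)$. If $k>n$, then $\widehat P(A)=0$ and the model probability is at most $B^{2k}/k!$. So it suffices to consider polynomially many events with $k\le n$ and thresholds on the grid.

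Fix one of them. For $0\le l\le k$ and integers $p\ge0$, let
$$X_{l,p}(t)=\frac1n\sum_j(y_j/B)^p\,\mathbb 1\{\min(N_j(t),k)=l,\ T_{jr}\le s_r\text{ for all }r\le l\}.$$
Let $\bar X_{l,p}$ be the corresponding expectation in the model $(\mu,\theta)$, with $\theta$ frozen at its realized value. With $\bar X_{-1,p}=0$,
$$\bar X_{l,p}'=B\big[\theta_{l-1}\mathbb 1\{t\le s_l\}\bar X_{l-1,p+1}-\theta_l\mathbb 1\{l<k\}\bar X_{l,p+1}\big].$$
The increment of $X_{l,p}$ at source $i$ has modulus at most $d_i/n$. Its conditional mean is $1/n$ times this right side at $t=i/n$, with $X((i-1)/n)$ in place of $\bar X$.

By (14), with probability at least $1-n^{-2}$, the martingale parts are at most $C\sqrt{\log n/n}$ for all our events, all $l$ and all $p\le n$. Put
$$h_i=\max_l\sup_p2^{-p}|X_{l,p}-\bar X_{l,p}|(i/n).$$
Indices $p>n$ contribute at most $2^{-n}$. Since $X(0)=\bar X(0)$ and $\bar X$ is Lipschitz,
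$$h_i\le C\sqrt{\log n/n}+\frac{4B^2}n\sum_{r<i}h_r.$$
Gronwall's inequality gives $h_n\le C\sqrt{\log n/n}$. As $X_{k,0}(1)=\widehat P(A)$, the lemma follows. ∎

**Proof of Theorem 4.2.** Let $K=\lceil5\log n/\log\log n\rceil$. Each source links to a given target with conditional probability at most $B^2/n$. So
$$\mathbb P\big(\max_jN_j(1)>K\big)\le nB^{2K}/K!\le n^{-2}.$$
Assume that all counts are at most $K$ and that the true model fits. Then $\mathrm{Var}(\widehat\mu)\ge v/2$, and the true and estimated laws are within $2\epsilon_n$.

Since $C^K=n^{o(1)}$, Theorem 4.1 and Lemma B.2 give a number $w\le n^{-1/2+o(1)}$ such that
$$\sup_t|\widehat\Lambda_j(t)-\Lambda_j(t)|\le\sum_{k=0}^{N_j(1)}\min\Big(B,\frac w{F_k(T_{jk})}\Big).$$
Let $\widehat F_k$ be the empirical version of $F_k$. Since $\widehat F_k\le F_k+\epsilon_n$, each summand is at most $(w+B\epsilon_n)/\widehat F_k(T_{jk})$. For fixed $k$, the $r$th smallest finite $T_{jk}$ has $\widehat F_k(T_{jk})\ge r/n$. Hence
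$$\mathrm{Err}\le(K+1)^2(w+B\epsilon_n)(1+\log n)\le n^{-1/2+o(1)}.\qquad∎$$

**Proof of Corollary 4.1.** Let $Q^*(f)$ be $\widehat Q(f)$ with $\Lambda$ in place of $\widehat\Lambda$. Since $\varphi$ is $2B^2$-Lipschitz, $|\widehat Q(f)-Q^*(f)|\le2B^2\,\mathrm{Err}$.

The value $\Lambda_j(i/n)$ is determined by the past. The conditional means of the $n$ source terms of $Q^*(f)$ therefore sum to
$$\frac1{n\bar y}\sum_j\mathbb E[Y(\xi,j)f(\xi,j)]\sum_i\varphi\big(\Lambda_j(\tfrac in)\big)\big[\Lambda_j(\tfrac in)-\Lambda_j(\tfrac{i-1}n)\big].$$
As $\Lambda_j(1)\ge1/B$, each inner sum is a Riemann sum for $\int_0^\infty\varphi=1$, with error $O(1/n)$. The total is $Q(f)+O(1/n)$. Now apply (14), and Theorem 4.2 with $\eta/2$. ∎

## D. Weak Feedback Loops

For $z\in[1/2,3/2]^n$ and small $g\ge0$, let $\mathbb P_{z,g}$ be the law of the graph with $Y(\xi,j)=z_j/2$ and propensities $2(1+g\,\mathbb 1\{k\ge1\})/n$, where $k$ is the current count. The attributes are constant. By the chain rule over the $n^2$ pairs,
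$$\mathrm{KL}(\mathbb P_{z,g}\,\|\,\mathbb P_{z,0})\le Cng^2.$$
Fix $g=c_0n^{-1/2}$, with $c_0$ small enough that the total variation distance is at most $1/4$ for every $z$.

**Proof of Theorem 5.1.** Let equally many $z_j$ be $1/2$ and $3/2$, with one equal to $1$ if $n$ is odd. On a given graph, the values of $\Lambda_j(1)$ under $\mathbb P_{z,0}$ and $\mathbb P_{z,g}$ differ by $g(1-T_{j1})_+$. By Lemma 4.1, the average of these differences is at least $cg$ with probability $1-o(1)$ under either law.

On such a graph, no estimate has error below $cg/2$ for both instances. The two failure probabilities thus sum to at least $3/4-o(1)$, and one of them is at least $1/3$. ∎

**Proof of Theorem 5.2.** *Part 1.* Work on the event used in the proof of Theorem 4.2. First suppose that $\mathrm{Var}(\mu)\ge v$, and take any fitting model $(\tilde\mu,\tilde\theta)$.

With $\gamma=n^{-1/2+\alpha}$ we have $D'\le-\gamma$. Apply Lemma B.3 to the outer thirds of $[\tau,2\tau]$. That lemma makes no assumption on $\mathrm{Var}(\tilde\mu)$. It gives $\gamma\omega_1\preceq\epsilon_n$, so $\omega_1=o(1)$. On $Z_0$,
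$$(\log G_1)''=\Phi_1'^2\,(\log\tilde G_1)''(\Phi_1)+\Phi_1''\,(\log\tilde G_1)'(\Phi_1).$$
The two second logarithmic derivatives are variances of laws whose densities with respect to $\mu$ and $\tilde\mu$ lie in $[c,C]$. Hence $cv\le C\,\mathrm{Var}(\tilde\mu)+o(1)$. Every fitting model therefore has variance bounded below, and the proof of Theorem 4.2 applies to all of them.

Now use the estimator that chooses a fitting model with constant relevance if one exists, and any fitting model otherwise. If $\mathrm{Var}(\mu)=0$, it finds $\widehat\mu=\mu$. Then $\omega=2\epsilon_n$, and Lemma B.2 gives the same error bound.

*Part 2.* Draw the $z_j$ independently and uniformly from $\{1/2,3/2\}$. With probability $1-o(1)$, their mean is $1+o(1)$ and $\mathbb P_{z,g}$ is an instance in $\mathcal C(g/2)$. In this instance every $\Lambda_j(1)$ is $1+o(1)$.

Consider the mixture of the laws $\mathbb P_{z,0}$. Its targets evolve independently. A target with $k$ links receives one from source $i$ with probability $\theta^*_k(i/n)/n$, where
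$$\theta_k^*(i/n)=\frac{\mathbb E[z_1^{k+1}(1-z_1/n)^{i-1-k}]}{\mathbb E[z_1^{k}(1-z_1/n)^{i-1-k}]}\in[1/2,3/2].$$
This mixture is exactly the law of the instance with constant relevance and exposure $\theta^*$. That instance belongs to $\mathcal C(g/2)$, because $\theta_1^*-\theta_0^*$ is bounded below by a positive constant. Its law is within total variation $1/4$ of the mixture of the $\mathbb P_{z,g}$.

Under both laws, the fraction of unlinked targets tends to $p_0=(e^{-1/2}+e^{-3/2})/2$. In the constant-relevance instance, these targets have $\Lambda_j(1)=-\log p_0+o(1)$. Since $p_0(1+\log p_0)>0.049>2/50$, with probability $1-o(1)$ no estimate has error below $1/50$ under both explanations. The two failure probabilities sum to at least $3/4-o(1)$. Some instance in $\mathcal C(g/2)$ therefore has failure probability at least $1/3$. ∎
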